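\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\calA}{{\cal A}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\Dl}{\Delta_{X^\ell|Y^\ell}}

\begin{document}
\title{On the Price of Universality in the Wyner--Ziv Problem
for Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individual sequence over a finite alphabet is compressed for a decoder that
observes it through a known memoryless channel. Suppose that a finite--state
encoder--decoder pair, tailored to the sequence, attains rate $R>0$ and expected
distortion $\Delta>0$. We find the worst--case asymptotic rate needed to match this
distortion, for every channel and distortion measure, when the permitted delay is
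unbounded but sublinear in the block length. Let $\Rb(\Delta)$ be the largest
Wyner--Ziv rate of a memoryless source. Our first result is that block codes of
length $\ell$ need rate exactly $\min\{R+\mu,\Rb(\Delta)\}$ against machines with
$2^{\mu\ell}$ states. It rests on a new form of a bound of Merhav and Ziv, in which
the delay costs no distortion and is paid for at the capacity of the
side--information channel. Our second result is that a universal code of length $n$
needs rate exactly $\min\{R\max\{1,\theta/(1-\theta)\},\Rb(\Delta)\}$ against
machines with $n^\theta$ states, $0<\theta<1$, and exactly $\min\{R+c,\Rb(\Delta)\}$
against decoders with $cn/\log n$ arcs. Thus the critical exponent of the number of
states is $1/2$. The previously stated value $1$ requires a limit on the number of
codewords per decoder state. For a fixed limit, we show that the critical number of
states is of order $n/\log n$.
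\end{abstract}

\section{Introduction}

The individual--sequence approach to source coding, due to Ziv \cite{Ziv78} and to
Ziv and Lempel \cite{ZL78}, makes no statistical assumption on the data. A code is
judged instead against the best finite--state machine (FSM) for the sequence at
hand. Ziv carried this approach to lossy compression \cite{Ziv80} and to almost
lossless compression with decoder side information \cite{Ziv84}. Merhav and Ziv
\cite{MZ06} then treated Wyner--Ziv (W--Z) coding \cite{WZ76}, where the
compression is lossy and the side information (SI) is a noisy version of the
sequence.

Two questions were studied in \cite{MZ06}. The first is how much a block code of
length $\ell$ loses to an $M$--state pair with delay $d$. In the notation of
Sections 2 and 3, Theorem 1 of \cite{MZ06} reads
\begin{equation}\label{old}
\Delta_{M,d}(x^n,R)\ge\Dl\left(R+\frac{2\log M}{\ell}\right)
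-\frac{\rho_{\max}d}{\ell}.
\end{equation}
The second is how fast $M$ may grow with $n$ before no universal code can keep up.
For $M=n^\theta$, Theorem 2 of \cite{MZ06} asserts that every pair $(R,\Delta)$ is
universally achievable if $\theta<1$. Theorem 3 there asserts, for difference
distortion measures, that some pair is not if $\theta>1$.

The closest later works are those of Merhav on the joint source--channel version of
the first question. Without SI, \cite[Theorem 1]{M14} charges the delay to the rate,
at $d\log|\hat{\calX}|$ bits per block. With SI, \cite[Theorem 2]{M22} lowers the
coefficient of $(\log M)/\ell$ from 2 to 1, shows that only the states of the decoder
matter as $n\to\infty$, and keeps the distortion penalty of (\ref{old}). The second
question has a counterpart in context--tree prediction \cite{ZM07}. We know of no
work that determines the worst--case loss in either W--Z question.

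Here we determine both losses to first order. The alphabets are finite, the
SI channel is known and memoryless, $R$ and $\Delta$ are positive, and in asymptotic
statements the permitted delay tends to infinity sublinearly in the block length.
The answers involve $\Rb(\Delta)$, the maximum of the W--Z rate--distortion function
over all memoryless sources, which is the rate needed when nothing is known about the
sequence.

Our first result concerns block codes. For $d\le\ell$, the distortion penalty in
(\ref{old}) can be removed, at a total cost of at most
\[
\log M+dC+\log(dC+1)+5
\]
bits per block, where $C$ is the capacity of the SI channel. A family of examples
shows that $\log M+dC$ cannot be lowered in general. Moreover, for {\it every}
channel and distortion measure, the worst--case rate of block codes against
$M=2^{\mu\ell}$ states tends to $\min\{R+\mu,\Rb(\Delta)\}$.

Our second result concerns machines that grow with $n$. Let $R^*$ be the least rate
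at which one code attains distortion $\Delta$ on all sequences on which some machine
attains $(R,\Delta)$. For $n^\theta$ states we prove
\[
R^*=\begin{cases}
\min\{R,\Rb(\Delta)\}, & 0<\theta\le 1/2,\\
\min\{R\theta/(1-\theta),\Rb(\Delta)\}, & 1/2<\theta<1,\\
\Rb(\Delta), & \theta\ge 1.
\end{cases}
\]
The critical exponent is therefore $1/2$, not $1$. The proof of
\cite[Theorem 2]{MZ06} counts decoders having at most $|\calX|$ codewords per state.
This limit is not among the definitions of the model, and the formula shows that it
cannot be dropped. With a fixed limit of $K\ge2$ codewords per state, we locate the
critical number of states at order $n/\log n$. Inside that window we find $R^*$
exactly for deterministic SI channels and $R\le\lfloor\log K\rfloor$, and we bound it
for other channels. If the size of a decoder is measured by its arcs, the answer is
exact for all channels: $cn/\log n$ arcs give $R^*=\min\{R+c,\Rb(\Delta)\}$.

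Several tools are borrowed. Absorbing the state into the auxiliary variable, and
describing the decoder in a header, both come from \cite{MZ06}. The delay is handled
with the strong functional representation lemma of Li and El Gamal \cite{LE18}. That
each transition of a machine can store about $\log M$ bits is the classical
Shannon--Lupanov effect; see \cite{CP89}, \cite{DKS02} for automata.

Section 2 describes the model. Section 3 treats block codes, and Section 4 treats
growing machines. Two routine proofs are left to the Appendix.

\section{Notation and Problem Formulation}

Capital letters stand for random variables (RV's), $x_i^j$ stands for
$(x_i,\ldots,x_j)$, $x^n=x_1^n$, and logarithms are to base 2. The source, SI and
reproduction alphabets $\calX$, $\calY$, $\hat{\calX}$ have finite sizes
$\alpha\ge2$, $\beta$, $\gamma$. The SI is the output of a known discrete memoryless
channel (DMC) $W(y|x)$, of capacity $C$, whose input is the source sequence. The
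distortion measure $\rho$ is additive over letters, has maximum
$\rho_{\max}<\infty$, and is normalized so that $\min_{\hat x}\rho(x,\hat x)=0$ for
all $x$.

We use the model of \cite{MZ06}. Starting from fixed initial states, an encoder and
a decoder with delay $d$ evolve by
\begin{align*}
u_i&=f(s_i,x_i), & s_{i+1}&=g(s_i,x_i),\\
\hat x_{i-d}&=f'(s_i',u_i,y_i), & s_{i+1}'&=g'(s_i',u_i,y_i),
\end{align*}
where the outputs at times $i\le d$ are discarded. The codeword $u_i$ is a binary
string of length $L(u_i)$. It must belong to a finite prefix code $\calC(s_i')$
attached to the decoder state. A code consisting of the empty word alone means that
no bits are read.

As suggested in \cite[footnote 2]{MZ06}, parsing does not depend on the SI. That is,
there is a function $\sigma$ of the decoder state such that $\sigma(s')$ determines
$\calC(s')$, and $(\sigma(s'),u)$ determines $\sigma(g'(s',u,y))$. By induction, the
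$\ell$--tuples of codewords that can be read from a given state satisfy Kraft's
inequality.

To settle end effects, we append $d$ copies of a fixed letter $x_\circ$ to $x^n$ and
run the pair for $n+d$ steps. Its {\it rate} is $\frac1n\sum_{i\le n+d}L(u_i)$ and
its {\it distortion} is $\frac1n\sum_{i\le n}E\rho(x_i,\hat X_i)$, the expectation
being over the channel. We write $\Delta_{M,d}(x^n,R)$ for the least distortion of a
pair with at most $M$ states in each machine, delay at most $d$, and rate at most $R$.

A {\it code of length $n$} is an arbitrary map from $\calX^n$ to binary strings,
together with a map from the string and $y^n$ to $\hat{\calX}^n$. Let $R_P(\Delta)$
be the W--Z rate--distortion function of the memoryless source $P$, that is, the
minimum of $I(X;U|Y)$ over all $U\to X\to Y$ and $h$ with
$E\rho(X,h(Y,U))\le\Delta$. Define
\[
\Rb(\Delta)=\max_P R_P(\Delta).
\]
We need three facts. The first two are the direct and converse parts of the W--Z
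theorem \cite{WZ76}.
\begin{itemize}
\item[(W1)] If $r>R_P(\Delta)$ and $\eta>0$, then for all large $k$ some code of
length $k$, with an index of $\lfloor kr\rfloor$ bits, has expected distortion at
most $\Delta+\eta$ on the source $P$.
\item[(W2)] If $X^k$ is i.i.d.\ with law $P$, $U\to X^k\to Y^k$, and
$E\rho(X^k,h(Y^k,U))\le k\Delta$, then $H(U)\ge kR_P(\Delta)$.
\item[(W3)] $R_P(\Delta)$ is continuous in $(P,\Delta)$ for $\Delta>0$. Hence so is
$\Rb(\Delta)$.
\end{itemize}
Fact (W3) and the following lemma are proved in the Appendix.

\begin{lemma}\label{all}
For $\Delta,\delta>0$ and all large $n$, some code of length $n$ has rate at most
$\Rb(\Delta)+\delta$ and distortion at most $\Delta+\delta$ on every $x^n$.
\end{lemma}

\section{How Much Block Codes Lose to FSM's}

Let $n=N\ell$, let $J$ be uniform on $\{0,\ldots,N-1\}$, and put
$X^\ell=x_{J\ell+1}^{J\ell+\ell}$. Let $Y^\ell$ be the channel output for the input
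$X^\ell$. The informational distortion--rate function of \cite{MZ06} is
\[
\Dl(R)=\min\frac1\ell E\rho(X^\ell,h(Y^\ell,U)),
\]
where the minimum is over all $h$ and all finite--valued $U$ with
$U\to X^\ell\to Y^\ell$ and $H(U)\le\ell R$.\footnote{The limit of $\alpha^\ell+1$
values imposed in \cite{MZ06} changes nothing. Fix $h$ and $P_{X^\ell|U}$. The laws
of $U$ that preserve $P_{X^\ell}$ and the distortion form a polytope, and the concave
function $H(U)$ is minimized at a vertex, which has at most $\alpha^\ell+1$ atoms.}
For an integer $\tau\ge0$, let
\[
\Gamma_\tau=\min\{\tau\log\beta,\ \tau C+\log(\tau C+1)+5\}.
\]

\begin{theorem}\label{thm1}
Let $\ell$ divide $n$ and let $0\le\tau\le d\le\ell$. For every $x^n$, $M$ and
$R\ge0$,
\begin{equation}\label{new}
\Delta_{M,d}(x^n,R)\ge\Dl\left(R+\frac{\log M+\Gamma_\tau}{\ell}\right)
-\frac{\rho_{\max}(d-\tau)}{\ell}.
\end{equation}
This remains true if the encoder is unrestricted.
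\end{theorem}

The case $\tau=0$ is (\ref{old}) with the coefficient 1 of \cite{M22}. The case
$\tau=d$ has no distortion penalty. In particular, without SI ($\beta=1$) the delay
is free.

To state in what sense the bound is exact, let $R^{\rm blk}_{\ell,M,d}(R,\Delta)$ be
the infimum of all $r$ such that $\Dl(r)\le\Delta$ for every multiple $n$ of $\ell$
and every $x^n$ with $\Delta_{M,d}(x^n,R)\le\Delta$.

\begin{theorem}\label{thm2}
Let $R,\Delta,\mu>0$. If $(\log M_\ell)/\ell\to\mu$, $d_\ell\to\infty$ and
$d_\ell/\ell\to0$, then, for every $W$ and $\rho$,
\[
\lim_{\ell\to\infty}R^{\rm blk}_{\ell,M_\ell,d_\ell}(R,\Delta)
=\min\{R+\mu,\Rb(\Delta)\}.
\]
\end{theorem}

The delay does not show at this scale. The next statement says that for $\tau=d$ the
rate term of (\ref{new}) is, in general, best possible to within $\log(dC+1)+5$ bits
per block.

\begin{proposition}\label{prop}
Let $W_0$ be a DMC of capacity $C$. Let $d,M\le\ell$, $\gcd(M,\ell)=1$ and
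$\epsilon>0$. There are a source alphabet, an SI channel that applies $W_0$ to one
component of the source letter, a distortion measure and a sequence $x^n$, such that
$\Dl(r)>\Delta_{M,d}(x^n,0)$ whenever $0\le\ell r<\log M+dC-\epsilon$.
\end{proposition}

\noindent{\it Proof of Theorem \ref{thm1}.}
Fix a pair with rate at most $R$, distortion $D$, and at most $M$ decoder states. We
may assume that its delay is $d$, since for a delay $d'<d$ the bound with $d'$ and
$\min\{\tau,d'\}$ is stronger.

We imitate the decoder during the shifted window of times
$J\ell+\tau+1,\ldots,J\ell+\tau+\ell$. Let $V$ be the $\ell$--tuple of codewords sent
in this window. Given $J$, draw two RV's, independently of each other and of $Y^\ell$:
\begin{itemize}
\item $S$, with the law of the decoder state at time $J\ell+\tau+1$;
\item $Z$, with the law of the SI at the $\tau$ times that follow block $J$.
\end{itemize}
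Put $U=(S,V,Z)$. Then $U\to X^\ell\to Y^\ell$.

Run the decoder from $S$ on the codewords $V$ and the SI $(Y_{\tau+1}^\ell,Z)$. The
true state at the start of a window is a function of earlier SI, so it is independent
of the SI in the window. Hence, given $J$, the imitated outputs have the law of the
true ones. They include the reproductions of the first $\ell-(d-\tau)$ letters of
block $J$. Let $h(Y^\ell,U)$ consist of these, followed by $d-\tau$ arbitrary letters.
Then
\begin{equation}\label{dist}
\frac1\ell E\rho(X^\ell,h(Y^\ell,U))\le D+\frac{\rho_{\max}(d-\tau)}{\ell}.
\end{equation}
The $N$ windows are disjoint and lie within the run. By Kraft's inequality,
$H(V|S)\le EL(V)\le\ell R$, and so
\begin{equation}\label{ent}
H(U)\le\ell R+\log M+H(Z).
\end{equation}
Since $H(Z)\le\tau\log\beta$, this gives (\ref{new}) with the first term of
$\Gamma_\tau$.

For the second term we use \cite[Theorem 1]{LE18}: for finite--valued $(J,Z)$, one
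can write $Z=z(J,G)$ with a finite--valued $G$ that is independent of $J$ and satisfies
\[
H(Z|G)\le I(J;Z)+\log(I(J;Z)+1)+4.
\]
Here $I(J;Z)\le\tau C$. Take $G$ independent of $(J,S,Y^\ell)$, which preserves the
joint law of $(J,S,Y^\ell,Z)$. Both $H(Z|G)$ and the left side of (\ref{dist}) are
linear in the law of $G$. As in the proof of \cite[Theorem 2]{LE18}, this law can
therefore be replaced by one with two atoms without increasing either quantity. After
the replacement, the Markov relation, (\ref{dist}) and (\ref{ent}) still hold, and
$H(Z)\le H(Z|G)+1\le\tau C+\log(\tau C+1)+5$. $\Box$

\medskip
The lower bound in Theorem \ref{thm2} and those of Section 4 share one construction.
In it, part of each W--Z index is transmitted and the rest is built into the decoder.

\medskip
\noindent{\bf The framed pair.}
Fix $\Delta>0$, $0<r<\Rb(\Delta)$, and rationals $r_1,r_2\ge0$ with $r_1+r_2>r$. A
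point mass has $R_P(\Delta)=0$. By (W3), there is thus a $P$ with rational entries
such that
\begin{equation}\label{P}
r<R_P(\Delta)<r_1+r_2 .
\end{equation}
By (W3) and (W1), there are $\eta>0$ and an {\it inner code} of some length $k$, with
$kr_1,kr_2$ integers, whose index has $k(r_1+r_2)$ bits and whose expected distortion
under $P$ is at most $\Delta-\eta$. Call the first $kr_1$ bits of the index {\it sent}
and the other $kr_2$ bits {\it stored}.

Divide time into {\it frames} of length $F=(m+2)k+t$. A frame holds $m$ blocks of $k$
{\it data letters}, followed by $2k+t$ {\it control letters}. The control letters
equal $x_\circ$ unless stated otherwise. The $B=mkr_2$ stored bits of the $m$ blocks
form the {\it stored word} of the frame.

Both machines count the position within the frame. The decoder also holds a
{\it label} that determines the stored word of the current frame. The first $(m+2)k$
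steps form $m+2$ periods of length $k$, and block $v\le m$ is processed as follows.
\begin{itemize}
\item In period $v$, the encoder reads the block and the decoder records its SI.
\item In period $v+1$, the sent bits are transmitted on a fixed schedule, at most
$\lceil r_1\rceil$ per step.
\item In period $v+2$, the decoder takes the stored bits from its label and outputs
the inner reproduction.
\end{itemize}
The delay is $2k$, and control letters are reproduced arbitrarily. The buffers of each
machine take at most $A$ values, where $A$ does not depend on $m$ or $t$. They are
empty during the last $t$ steps, the {\it address phase}, in which the label is
replaced by that of the next frame. The first label is part of the initial state. In
every use below, the prefix code depends only on the position within the frame, which
serves as $\sigma$.

\medskip
\noindent{\it Proof of Theorem \ref{thm2}.}
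Theorem \ref{thm1} with $\tau=d_\ell$ bounds the upper limit by $R+\mu$. Apply Lemma
\ref{all} with length $\ell$ and level $\Delta-\delta$, and let $U$ be the message.
This bounds the upper limit by $\Rb(\Delta-\delta)+\delta$, and hence by
$\Rb(\Delta)$.

For the lower bound, let $0<r<\min\{R+\mu,\Rb(\Delta)\}$ and choose $r_1<R$ and
$r_2<\mu$. Use the framed pair with $F=\ell$ and $m=\lfloor\ell/k\rfloor-3$, so that
$k\le t<2k$. Since $P$ is rational, there are arbitrarily large $N$ for which we can
list $N$ data strings whose empirical law is exactly $P^{mk}$. Order them so that
those with the same stored word are consecutive, and let them fill the frames of
$x^n$. In the last frame of each group, change the final control letter to a fixed
letter other than $x_\circ$.

Let the label be the stored word itself. At the last step of each frame, the encoder
sends one bit telling whether the current letter is $x_\circ$. If it is not, the
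decoder moves to the label of the next group. For large $\ell$ and $N$:
\begin{itemize}
\item each machine has at most $A\ell2^{r_2\ell}\le M_\ell$ states, and
$2k\le d_\ell$;
\item the rate is at most $(1+1/N)(r_1+1/\ell)\le R$;
\item the distortion is at most $\Delta-\eta+4k\rho_{\max}/\ell\le\Delta$.
\end{itemize}

Suppose that $(U,h)$ attains distortion at most $\Delta$ with $H(U)\le\ell r$. Put
$U'=(U,X_\ell)$, so that $H(U')\le\ell r+1$. Given $U'$, the SI of the control letters
is independent of the data letters and of their SI. It can therefore be frozen at its
best value without raising the distortion of the data letters. By (W2),
\[
\ell r+1\ge mk\,R_P\left(\frac{\ell\Delta}{mk}\right).
\]
As $mk/\ell\to1$, this contradicts (\ref{P}) for large $\ell$. Hence
$R^{\rm blk}_{\ell,M_\ell,d_\ell}(R,\Delta)\ge r$ for all large $\ell$. $\Box$

\medskip
\noindent{\it Proof of Proposition \ref{prop}.}
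Let $A_0$ be a capacity--achieving input of $W_0$, with output $Y_0$. Take
$x_i=(a_i,a_{i+d},b_i)$, where $b_i=1$ if $M$ divides $i$ and $b_i=0$ otherwise. The
SI channel applies $W_0$ to the first component. Choose $\{a_i\}$ so that, as
$n\to\infty$, the law of $(J\ell\bmod M,\ a_{J\ell+1}^{J\ell+\ell+d})$ tends to the
product of the uniform law and $P_{A_0}^{\ell+d}$. Almost every i.i.d.\ sequence will
do. The reproduction letters are pairs $(y,\hat b)$, and
\[
\rho\big((a,a',b),(y,\hat b)\big)
=\min\big\{\omega,\ -\log\big[P_{A_0|Y_0}(a'|y)\,1\{b=\hat b\}\big]\big\}.
\]
Normalizing $\rho$ shifts all distortions on $x^n$ equally, so we omit it. Take
$\omega$ so large that $\sum_{a',b}2^{-\rho}\le2^{\epsilon/(2\ell)}$ for every
reproduction letter.

A decoder that counts modulo $M$ and outputs $(y_i,b_{i-d})$ at time $i$ reads no
bits. Its distortion is at most $H(A_0|Y_0)+o(1)$.

Let $\Xi$ collect the second and third components of $X^\ell$. The third components
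determine $J\ell\bmod M$, because $M\le\ell$. Of the second components, $\ell-d$ are
observed through $W_0$ in $Y^\ell$ and $d$ are not. Hence
\[
H(\Xi|Y^\ell)\to\ell H(A_0|Y_0)+dC+\log M .
\]
By nonnegativity of divergence, every $(U,h)$ satisfies
\[
E\rho(X^\ell,h(Y^\ell,U))\ge H(\Xi|Y^\ell,U)-\frac\epsilon2
\ge H(\Xi|Y^\ell)-H(U)-\frac\epsilon2 .
\]
If $H(U)<\log M+dC-\epsilon$, this exceeds $\ell H(A_0|Y_0)+\epsilon/2-o(1)$. Taking
$n$ large completes the proof. $\Box$

\section{The Price of Universality and the Critical Growth Rates}

We now let the machines grow with $n$. Their delay is at most $d_n$, where
$d_n\to\infty$ and $d_n/n\to0$. For $M_n=n^\theta$ states, this includes the delay
proportional to $\log M_n$ used in \cite{MZ06}. An {\it arc} of a decoder is a triple
$(s',u,s'')$ with $u\in\calC(s')$ and $g'(s',u,y)=s''$ for some $y$. We consider three
reference classes.
\begin{itemize}
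\item[(a)] Each machine has at most $M_n$ states, where
$(\log M_n)/\log n\to\theta\in(0,\infty)$. This is the class defined in \cite{MZ06}.
\item[(b)] The decoder has at most $T_n$ arcs and the encoder at most $T_n$ states,
where $T_n\to\infty$ and $(T_n\log n)/n\to c\in[0,\infty)$.
\item[(c)] Each machine has at most $M_n$ states and each $\calC(s')$ has at most $K$
words, where $K\ge2$ is fixed, $M_n\to\infty$ and $(M_n\log n)/n\to c\in[0,\infty)$.
\end{itemize}

For a given class, let $\calA_n$ be the set of all $x^n$ on which some pair of the
class has rate at most $R$ and distortion at most $\Delta$. Let $R^*=R^*(R,\Delta)$ be
the infimum of all $r$ with the following property: for every $\delta>0$ and all large
$n$, one code of length $n$ has rate at most $r$ and distortion at most
$\Delta+\delta$ on every $x^n\in\calA_n$. The pair $(R,\Delta)$ is universally
achievable in the sense of \cite{MZ06} if and only if $R^*\le R$.

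Put $\psi(\theta)=\max\{1,\theta/(1-\theta)\}$ for $\theta<1$, and
$\psi(\theta)=\infty$ for $\theta\ge1$.

\begin{theorem}[Direct Theorem]\label{direct}
Let $R,\Delta>0$. For every $W$ and $\rho$,
\[
R^*\le\begin{cases}
\min\{R\psi(\theta),\Rb(\Delta)\} & \text{for class (a)},\\
\min\{R+c,\Rb(\Delta)\} & \text{for class (b)},\\
\min\{R+(K\beta-1)c,\Rb(\Delta)\} & \text{for class (c)}.
\end{cases}
\]
These bounds remain true if the reference encoder is unrestricted.
\end{theorem}

\noindent{\it Proof.}
Lemma \ref{all} gives $R^*\le\Rb(\Delta)$. For the other bounds, the universal encoder
finds a pair in the class that attains $(R,\Delta)$ on the given $x^n\in\calA_n$. The
universal decoder imitates the first $n$ steps of the decoder of that pair. It
reproduces the last $d\le d_n$ letters arbitrarily, which adds $o(1)$ to the
distortion. The delay, the initial state and the lengths of the parts of the message
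take $O(\log n)$ bits.

{\it Class (a), $\theta<1$.} The decoder may be too large to describe. We describe only
its response to short codewords, and replace each long codeword by a state. Put
\[
q=\lfloor\log(n/M_n)-2\log\log n\rfloor\sim(1-\theta)\log n ,
\]
and call a time $i\le n$ {\it long} if $L(u_i)>q$. There are at most $nR/q$ long
times. The message has four parts.
\begin{enumerate}
\item For each state $s'$ and each binary string $u$ with $L(u)\le q$, a bit telling
whether $u\in\calC(s')$ and, if so, the values of $f'(s',u,\cdot)$ and
$g'(s',u,\cdot)$. This takes at most
$M_n2^{q+1}(1+\beta\lceil\log(\gamma M_n)\rceil)=O(n/\log n)$ bits.
\item The set of long times, in $O(n(\log q)/q)=o(n)$ bits.
\item For each long time $i$, a state $s_i^*$, in $\lceil\log M_n\rceil$ bits.
\item The codewords of all other times.
\end{enumerate}
At a long time $i$, the universal decoder outputs an arbitrary letter and enters
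$s_i^*$. At all other times it follows the table of part 1.

To choose $s_i^*$, let $i'$ be the next long time, or $n+1$ if there is none. Let
$D_i(s)$ be the expected total distortion of the outputs at times $i+1,\ldots,i'-1$
when the decoder starts from $s$ at time $i+1$. The true state $S'_{i+1}$ is
independent of the SI after time $i$, so the reference pair incurs $ED_i(S'_{i+1})$ on
this stretch. Choose $s_i^*$ in the support of $S'_{i+1}$ with
$D_i(s_i^*)\le ED_i(S'_{i+1})$. All states in this support have the same value of
$\sigma$, so part 4 is parsed correctly.

The distortion is at most $\Delta+\rho_{\max}(R/q+d_n/n)$. Each state in part 3
replaces a codeword of more than $q$ bits. Hence the length is at most
\[
nR\max\{1,\lceil\log M_n\rceil/q\}+o(n)=n[R\psi(\theta)+o(1)].
\]

{\it Classes (b) and (c).} Here we describe the whole decoder and then send the
codewords. Delete the unreachable states, leaving $M$ states and $T\ge M$ arcs. In the
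tree of each prefix code, contract the nodes that have one child. No codeword becomes
longer, and a tree with $j$ leaves can now be described in $2j-1$ bits.

Scan the states breadth first and number them in order of discovery. For each state,
list its tree. For each of its codewords, list the outputs and the partition of $\calY$
according to the next state. For each arc, use one bit to tell whether it discovers a
new state, and name its endpoint only if it does not. Exactly $M-1$ arcs discover a
state, so the description takes
\[
(T-M+1)\lceil\log M\rceil+O(T)
\]
bits. In class (b) this is at most $cn+o(n)$. In class (c) we have $T\le K\beta M$, so
it is at most $(K\beta-1)cn+o(n)$. $\Box$

\medskip
For the converse, let $\beta_0$ be the largest number of source letters whose output
laws $W(\cdot|x)$ have pairwise disjoint supports. Thus $1\le\beta_0\le\beta$.

\begin{theorem}[Converse Theorem]\label{conv}
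Let $R,\Delta>0$. For every $W$ and $\rho$, the bounds of Theorem \ref{direct} for
classes (a) and (b) hold with equality. For class (c), if $R\le\lfloor\log K\rfloor$,
then
\[
R^*\ge\min\{R+(K\beta_0-1)c,\Rb(\Delta)\}.
\]
\end{theorem}

\noindent{\bf Discussion.}
\begin{itemize}
\item[1.] In class (a), a pair with $\Delta>0$ and $0<R<\Rb(\Delta)$ is universally
achievable if and only if $\theta\le1/2$. For $\theta\ge1$, knowing that some machine
attains $(R,\Delta)$ is of no use in the worst case. This strengthens
\cite[Theorem 3]{MZ06} from some pairs to all such pairs, and from difference
distortion measures to all measures.
\item[2.] The proof of \cite[Theorem 2]{MZ06} applies when each $\calC(s')$ has at
most $\alpha$ words. An encoder state does emit at most $\alpha$ different words, but
one decoder state can meet many encoder states. Without the limit, that theorem fails
for $1/2<\theta<1$. For example, take binary sequences, Hamming distortion
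$0<\Delta<1/2$, no SI and $n^{2/3}$ states. Then $R^*=\min\{2R,1-h_2(\Delta)\}$, where
$h_2$ is the binary entropy function.
\item[3.] With the limit, we are in class (c) with $K=\alpha$. Provided that
$\Rb(\Delta)>0$ for some $\Delta>0$, all positive pairs are universally achievable if
and only if $c=0$. This resolves the range $M_n=n^{1+o(1)}$ that was left open in
\cite{MZ06}. In particular, linear growth is already too fast.
\item[4.] The two bounds for class (c) agree when $\beta_0=\beta$. This covers the case
where the SI is a function of the source letter (with $\calY$ its range), including the
case of no SI. For $\beta_0<\beta$ we have not determined the coefficient of $c$ in
class (c).
\end{itemize}

\noindent{\it Proof of Theorem \ref{conv}.}
Fix a positive $r$ below the claimed value; if there is none, there is nothing to
prove. We use the framed pair, with $r_1,r_2$ chosen in Step 3, and show that
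$R^*\ge r$.

{\it Step 1: reduction to a memoryless source.}
Let $X^n$ consist of $N=\lfloor n/F\rfloor$ frames, padded with $x_\circ$. The data
letters are i.i.d.\ with law $P$ and the control letters are deterministic. We will
have $m=\Theta(\log n)$ and $t=o(m)$, so that $n-o(n)$ of the letters are data letters.

Suppose that, with probability tending to 1, the class contains a framed pair
(depending on $X^n$) that has rate at most $R$ and holds a correct label in each of the
$N$ frames. Up to $o(1)$, its distortion on $X^n$ is an average of $mN$ bounded i.i.d.\
terms with mean at most $\Delta-\eta$. Hence $\Pr\{X^n\in\calA_n\}\to1$.

Let $r'>R^*$ and $\delta>0$. Take a code with rate at most $r'$ and distortion at most
$\Delta+\delta$ on $\calA_n$, and assign the empty string to all other sequences. On
$X^n$, its message has entropy at most $nr'+1$, and its expected distortion is at most
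$\Delta+\delta+o(1)$. The SI of the deterministic letters is independent of everything
else and can be frozen. By (W2) and (W3), $r'\ge R_P(\Delta+\delta)$. Letting
$\delta\to0$ and using (\ref{P}), we get $R^*\ge R_P(\Delta)>r$.

It remains to construct the pair.

{\it Step 2: labels.}
Assume $r_2>0$, and fix $\epsilon>0$ and an integer $Q=Q_n\le\sqrt n$. Let $m$ be the
largest integer for which $B=mkr_2$ satisfies $2^BQ\le n/\log^3n$. Then
\begin{equation}\label{FN}
F\sim\frac{\log(n/Q)}{r_2},\qquad N\sim\frac{nr_2}{\log(n/Q)} .
\end{equation}
Let $p_j$ be the stored word of frame $j$, and call $j\bmod Q$ its {\it address}. Give
the frame the label $w_j=(p_j,\nu_j)$, where $\nu_j$ is the number of earlier frames
with the same stored word and the same address. The pairs $(w_j,j\bmod Q)$ are
distinct. Hence there is a table $\Phi$ such that
\begin{equation}\label{table}
\Phi(w_j,\ j\bmod Q)=w_{j+1}
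\end{equation}
for all frames but the last. Its other entries are arbitrary labels. If the decoder
learns the address during the address phase and then applies $\Phi$, all its labels are
correct. The encoder obtains the address by counting frames modulo $Q$, so it needs at
most $AFQ$ states.

We next bound the number $\Lambda$ of distinct labels. If $N(p,a)$ counts the frames
with stored word $p$ and address $a$, then $\Lambda=\sum_p\max_aN(p,a)$. The words $p_j$
are i.i.d., with some law $\pi$. So $N(p,a)$ is binomial, with mean at most
$\xi_p=\pi(p)\lceil N/Q\rceil$, and
\[
E(1+\epsilon)^{N(p,a)}\le\exp(\epsilon\xi_p)\le(1+\epsilon)^{(1+\epsilon)\xi_p}.
\]
With $\lambda=2\log n/\log(1+\epsilon)$, Markov's inequality gives
\[
\Pr\{N(p,a)>(1+\epsilon)\xi_p+\lambda\}\le n^{-2}.
\]
There are at most $n$ pairs $(p,a)$. Also $N/Q\to\infty$ and
$\lambda2^B=O(n/(Q\log^2n))=o(N/Q)$. Therefore, for large $n$, with probability at
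least $1-1/n$,
\begin{equation}\label{labels}
\Lambda\le(1+\epsilon)\lceil N/Q\rceil+\lambda2^B\le(1+2\epsilon)N/Q .
\end{equation}

{\it Step 3: choice of parameters.}
Assume (\ref{labels}). For large $n$, the delay $2k$ is at most $d_n$, and the run
meets at most $N+2$ frames.

{\it Class (a), $\theta>1/2$.} Since $r<R\psi(\theta)$, we can choose
$\vartheta\in(1/2,\min\{\theta,1\})$ and a rational $r_2>r$ with
$r_2(1-\vartheta)/\vartheta<R$. Take $r_1=0$, $t=1$ and
$Q=2^{\lceil(1-\vartheta)\log n\rceil}$. The encoder sends the address as a single
codeword of $\log Q$ bits. It has $O(n^{1-\vartheta}\log n)$ states, and the decoder
has at most $AF\Lambda=O(n/Q)=O(n^\vartheta)$ states. Both numbers are eventually below
$M_n$, since $1-\vartheta<\vartheta<\theta$. By (\ref{FN}), the rate is at most
\[
\frac{(N+2)\log Q}{n}\to r_2\,\frac{1-\vartheta}{\vartheta}<R .
\]

{\it Class (b), $c>0$.} Choose $r_1<R$, $r_2>0$ and $\epsilon$ with $r_1+r_2>r$ and
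$(1+2\epsilon)r_2<c$. Take $t=1$ and $Q=2^{\lceil2\log\log n\rceil}$, and again send the
address as a single codeword. For each label, the one state of the address phase has $Q$
outgoing arcs, and the other states have $O(F)=o(Q)$ outgoing arcs in all. By (\ref{FN})
and (\ref{labels}), the number of arcs is at most
\[
(1+o(1))Q\Lambda\le(1+2\epsilon+o(1))\frac{r_2n}{\log n}\le T_n .
\]
The encoder has $O(\log^3n)$ states, and the rate tends to $r_1<R$.

{\it Class (c), $c>0$.} Put $\kappa=K\beta_0\ge2$. Choose $r_1<R$, $r_2>0$ and
$\epsilon$ with $r_1+r_2>r$ and $(1+2\epsilon)r_2<(\kappa-1)c$. Take
$t=\lceil2\log_\kappa\log n\rceil$ and $Q=\kappa^t$. Write the address as $t$ digits
$(v,v')\in\{1,\ldots,K\}\times\{1,\ldots,\beta_0\}$, one for each step of the address
phase. The encoder sends $v$ with a code of $K$ words of length $\lceil\log K\rceil$. The
control letter at that step is the $v'$--th of $\beta_0$ letters with disjoint output
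supports, so the decoder reads $v'$ from the SI without error.

During the address phase the decoder holds only its label and the digits read so far.
This takes $1+\kappa+\cdots+\kappa^{t-1}<Q/(\kappa-1)$ states per label. The rest of the
frame takes at most $AF=o(Q)$ states per label. The total is at most
\[
(1+o(1))\frac{Q\Lambda}{\kappa-1}
\le(1+2\epsilon+o(1))\frac{r_2n}{(\kappa-1)\log n}\le M_n .
\]
Outside the address phase, each code has at most $2^{\lceil r_1\rceil}\le K$ words,
because $r_1<\lfloor\log K\rfloor$. The encoder has $O(\log^3n)$ states, and the rate
tends to $r_1<R$.

{\it The cases $\theta\le1/2$ and $c=0$.} Here $r<R$. Take $r<r_1<R$ and $r_2=0$. No
labels, frames or control letters are needed: the inner code runs without interruption,
with a fixed number of states and arcs. In class (c), its codes have at most $K$ words,
as before. The argument of Step 1 applies with all $n$ letters i.i.d. $\Box$

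\section*{Appendix}

\begin{center}
{\bf Continuity of the W--Z Function and a Code for All Sequences}
\end{center}

\noindent{\it Proof of (W3).}
The minimum that defines $R_P(\Delta)$ may be restricted to RV's $U$ with $\alpha+1$
values \cite{WZ76}. Lower semicontinuity follows by compactness. For upper
semicontinuity, take an optimal $U$ for $(P,\Delta)$ and time--share it, with weight
$\epsilon$, with $U=X$. The distortion is then at most $(1-\epsilon)\Delta<\Delta$, and
the conditional mutual information is at most $R_P(\Delta)+\epsilon\log\alpha$. This
test channel stays feasible near $(P,\Delta)$, and its conditional mutual information is
continuous in $P$. Let $\epsilon\to0$. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{all}.}
We use Ahlswede's technique of covering by permutations \cite{A80}. Put
$\zeta=\delta/3$. By (W1), each $P$ has a block code with rate at most
$\Rb(\Delta)+\zeta$ and expected distortion less than $\Delta+\zeta$. The expected
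distortion of a fixed code is continuous in $P$, so finitely many of these codes serve
all $P$.

Given $x^n$, take a code that serves its empirical distribution, and let $k$ be its
length. Permute the positions uniformly at random and apply the code to consecutive
$k$--blocks. The decoder permutes the SI in the same way, and reproduces leftover
letters arbitrarily. Each block is a sample without replacement, so its law is within
$k^2/n$ of the product law in total variation. For large $n$, the distortion averaged
over permutations is thus at most $\Delta+2\zeta$. By Markov's inequality, a random
permutation gives distortion at most $\Delta+3\zeta$ with probability at least
$\chi=\zeta/(\Delta+3\zeta)$.

A list of $n^2$ independent random permutations fails for some $x^n$ with probability at
most $\alpha^n(1-\chi)^{n^2}$, which is below 1 for large $n$. Fix a list that fails for
no sequence. Naming the permutation and the code takes $O(\log n)$ bits. $\Box$

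\begin{thebibliography}{99}

\bibitem{A80} R.~Ahlswede, ``Coloring hypergraphs: a new approach to multi--user source
coding, II,'' {\it J.\ Combin.\ Inform.\ System Sci.}, vol.~5, 1980.

\bibitem{CP89} J.-M.~Champarnaud and J.-E.~Pin, ``A maxmin problem on finite automata,''
{\it Discrete Appl.\ Math.}, vol.~23, 1989.

\bibitem{DKS02} M.~Domaratzki, D.~Kisman and J.~Shallit, ``On the number of distinct
languages accepted by finite automata with $n$ states,'' {\it J.\ Autom.\ Lang.\ Comb.},
vol.~7, 2002.

\bibitem{LE18} C.~T.~Li and A.~El Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64, 2018;
arXiv:1701.02827.

\bibitem{M14} N.~Merhav, ``On the data processing theorem in the semi--deterministic
setting,'' arXiv:1304.0183, 2013.

\bibitem{M22} N.~Merhav, ``Finite--state source--channel coding for individual source
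sequences with source side information at the decoder,'' arXiv:2107.08778, 2021.

\bibitem{MZ06} N.~Merhav and J.~Ziv, ``On the Wyner--Ziv problem for individual
sequences,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~52, 2006. Statements and numbering
are quoted from arXiv:cs/0505010.

\bibitem{WZ76} A.~D.~Wyner and J.~Ziv, ``The rate--distortion function for source coding
with side information at the decoder,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~22, 1976.

\bibitem{Ziv78} J.~Ziv, ``Coding theorems for individual sequences,'' {\it IEEE Trans.\
Inform.\ Theory}, vol.~24, 1978.

\bibitem{Ziv80} J.~Ziv, ``Distortion--rate theory for individual sequences,'' {\it IEEE
Trans.\ Inform.\ Theory}, vol.~26, 1980.

\bibitem{Ziv84} J.~Ziv, ``Fixed--rate encoding of individual sequences with side
information,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~30, 1984.

\bibitem{ZL78} J.~Ziv and A.~Lempel, ``Compression of individual sequences via
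variable--rate coding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~24, 1978.

\bibitem{ZM07} J.~Ziv and N.~Merhav, ``On context--tree prediction of individual
sequences,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~53, 2007; arXiv:cs/0508127.

\end{thebibliography}
\end{document}
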